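# A threshold in the cost of discrepancy-based stopping rules for Tikhonov-type regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stopping rule of Bredies and Zhariy returns a Tikhonov parameter $\alpha$ with a guarantee that the exact discrepancy $d$ satisfies $d(\alpha/\kappa)^2\ge\tau\delta^2$ and $d(\alpha)^2\le(1+\sigma)\tau\delta^2$. We ask how the tolerances $\tau,\sigma,\kappa$ affect the number of operator applications needed for such a guarantee, and we find a threshold at $w:=(1+\sigma-\kappa^2)\tau=1$.

For the quadratic penalty, normalized solutions of Hölder smoothness $\mu>1/2$ and deterministic algorithms, the optimal worst-case cost has exact order $\delta^{-1/(2\mu+1)}$ if $w>1$, $\delta^{-4/(6\mu+5)}$ if $w=1$, and $\delta^{-1/2}$ if $w<1$. We also determine the orders when the spectrum lies in a prescribed compact set accumulating at zero.

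For a general convex penalty, $w>1$ and a fixed nonzero solution satisfying the source condition, an admissible parameter is obtained for small $\delta$, without guarantee, from a number of FISTA steps independent of $\delta$. If the penalty is also strongly convex, the guarantee costs $o(\delta^{-1/2})$. For $w<1$ and $\ell_p$-penalties with $1<p\le2$, the worst-case cost of a deterministic choice grows at least like a power of $1/\delta$, even without guarantee.

AMS classification scheme numbers: 65J20, 65J10, 65Y20.

Keywords: Tikhonov-type regularization, discrepancy principle, stopping rules, Gauss quadrature, complexity.

## 1. Introduction

Let $A:X\to Y$ be a bounded linear operator between Hilbert spaces. We wish to solve $Ax=y^\dagger$ from data with $\|y^\delta-y^\dagger\|\le\delta$. Tikhonov regularization takes a minimizer $x_\alpha^\delta$ of
$$T_\alpha^\delta(x)=\tfrac12\|Ax-y^\delta\|^2+\alpha\phi(x),$$
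and the discrepancy principle selects $\alpha$ by comparing $d(\alpha)=\|Ax_\alpha^\delta-y^\delta\|$ with $\delta$. An iterative solver only approximates $d(\alpha)$. Bredies and Zhariy [1] therefore enclose it between computable bounds and reduce $\alpha$ by a factor $\kappa$ until these bounds prove
$$d(\alpha/\kappa)^2\ge\tau\delta^2,\qquad d(\alpha)^2\le(1+\sigma)\tau\delta^2. \tag{D}$$
Here $\tau>1$, and the relaxation $\sigma>0$ ensures termination. We also allow $\kappa=1$, for which (D) is Morozov's principle $\tau_1\delta\le d(\alpha)\le\tau_2\delta$.

The three tolerances influence only the constants in the error estimates of [1]. We show that they influence the *order* of the work. The decisive quantity is
$$w=(1+\sigma-\kappa^2)\tau ,$$
which equals $\tau_2^2-\tau_1^2$ for Morozov's principle. Informally, noise which an algorithm has not yet resolved may contribute anything between $0$ and $\delta^2$ to $d(\alpha)^2$. For $w>1$, condition (D) leaves room for this uncertainty. For $w<1$, the noise has to be resolved, however smooth the solution is.

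Let us review the closest earlier work. For the quadratic penalty, Frommer and Maass [2] test the discrepancy with truncated conjugate gradient iterations. Golub and von Matt [3] enclose it by Gauss and Gauss–Radau rules, and Calvetti and Reichel [4] stop once the enclosure fits into a prescribed window; see also [5]. The only a-priori cost estimates we know for such tests come from solving the regularized equation. For smooth solutions and unrestricted spectrum they give $\delta^{-1/2}$, up to a logarithm. In contrast, conjugate gradients reach a residual of order $\delta$ in $O(\delta^{-1/(2\mu+1)})$ steps, which is optimal [6, 7], but they do not locate a Tikhonov parameter. For convex penalties, recent work treats stopping by duality gaps [8], accelerated methods for the residual constraint [9] and restarts [10]. To our knowledge, neither the threshold nor matching complexity bounds for (D) have been given.

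The paper has the following structure. Section 2 describes the computational model. Section 3 contains discrepancy estimates for convex penalties and their consequences for $w>1$. Section 4 analyses a rule of the type in [4] for the quadratic penalty. Section 5 proves matching lower bounds for all deterministic rules, and with them the main result, Theorem 5.2. Section 6 treats particular spectra and $\ell_p$-penalties, and Section 7 concludes.

## 2. Basic Assumptions

We fix $\tau>1$, $\sigma>0$, $0<\kappa\le1$ and the real spaces $X=Y=\ell_2$.

**Assumption 2.1.** *The penalty $\phi:X\to[0,\infty]$ is convex, lower semi-continuous and coercive, and it vanishes exactly at $0$. A* problem *consists of $A,x^\dagger,y^\delta,\delta$ with $\|A\|\le1$, $\phi(x^\dagger)<\infty$ and $\|y^\delta-y^\dagger\|\le\delta$, where $y^\dagger=Ax^\dagger$.*

We call $\alpha$ *admissible* if it satisfies (D).

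**Definition 2.2.** *A* rule *is a deterministic algorithm in exact arithmetic which receives $y^\delta$ and $\delta$, evaluates $A$ or $A^*$ at adaptively chosen vectors, and returns some $\alpha>0$ if it stops. Its* cost *is the number of these evaluations; all other operations are free. A rule is* certifying *if its output is admissible for every problem on which it stops.*

The procedure of [1], run with ISTA or MFISTA, provides such a guarantee in the nontrivial case $\|y^\delta\|>\sqrt\tau\delta$. A certifying rule may rely on the noise level, but its correctness may not depend on the smoothness of $x^\dagger$. Its cost may do so, and we measure it on the following classes.

**Definition 2.3.** *Let $\phi=\frac12\|\cdot\|^2$ and $\mu>1/2$. Let $\Sigma\subset[0,1]$ be compact, contain $1$ and accumulate at $0$. The class $\mathcal C_\delta$ consists of the problems with noise level $\delta$ and*
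$$\operatorname{spec}(AA^*)\subset\Sigma,\qquad x^\dagger=(A^*A)^\mu v,\quad\|v\|\le2,\qquad\|y^\dagger\|\ge1 .$$
*We denote by $N_{\rm cert}(\delta)$ the least worst-case cost on $\mathcal C_\delta$ of a certifying rule. We denote by $N_{\rm choice}(\delta)$ the same quantity for rules which need only be correct on $\mathcal C_\delta$.*

Clearly $N_{\rm choice}\le N_{\rm cert}$. The spectrum will enter through the numbers
$$t_N=\min_{\deg\pi\le N,\ \pi(0)=1}\ \max_{\lambda\in\Sigma}\lambda|\pi(\lambda)|>0,\qquad n(t)=\min\{N:t_N\le t\}.$$
For $\Sigma=[0,1]$ one has $n(t)\asymp t^{-1/2}$, see Example 6.1. We need some facts from Chebyshev approximation.

**Lemma 2.4.** *Let $N\ge0$ and $t=t_N$, and let $\pi$ attain the minimum above.*

(i) *There are points $\lambda_0<\dots<\lambda_N$ in $\Sigma\cap[t,1]$ whose Lagrange polynomials $l_i$ satisfy $\sum_i|l_i(0)|/\lambda_i=1/t$.*

(ii) *All zeros of $\pi$ are positive. On $\Sigma$ we have $|\pi|\le\min(1,t/\lambda)$ and $1-\pi\le2\lambda/t$.*

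(iii) *We have $t_{2N+1}\le t_N/2$. Hence $n(t'/2)\le3n(t')$ for $0<t'<1$.*

*Proof.* The functional $\lambda P\mapsto P(0)$, $\deg P\le N$, has norm $1/t$ on an $(N+1)$-dimensional subspace of $C(\Sigma)$. Such a functional is a combination of at most $N+1$ point evaluations whose coefficients have absolute sum equal to its norm [11, Ch. 2]. Thus $P(0)=\sum_ia_iP(\lambda_i)$ with $\lambda_i>0$ and $\sum_i|a_i|/\lambda_i=1/t$. Exactness in degree $N$ forces $N+1$ distinct points and $a_i=l_i(0)$, which has sign $(-1)^i$.

Equality in $1=\sum_ia_i\pi(\lambda_i)\le t\sum_i|a_i|/\lambda_i$ gives $\lambda_i\pi(\lambda_i)=(-1)^it$. So all $N$ zeros of $\pi$ lie in $(\lambda_0,\lambda_N)$, and $0<\pi\le1$ on $[0,\lambda_0]$. This yields $\lambda_0\ge t$ and the bound for $|\pi|$.

If $N\ge1$, the polynomial $(1-\pi)/(\lambda|\pi'(0)|)$ competes in the definition of $t_N$, whence $|\pi'(0)|\le2/t$. For $\lambda\le t$, the product form of $\pi$ gives $1-\pi\le\lambda|\pi'(0)|$. For $\lambda\in\Sigma$ with $\lambda\ge t$ we use $1-\pi\le2$. Finally, (iii) follows by testing with $\pi^2\cdot(1-\lambda/(2t))$. $\square$

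By (iii), a constant factor in the argument of $n$ does not change its order. We use this without further mention.

## 3. Discrepancy Estimates

In this section $\phi$ is any penalty as in Assumption 2.1. Put $q_\alpha^\delta=(y^\delta-Ax_\alpha^\delta)/\alpha$, so that $A^*q_\alpha^\delta\in\partial\phi(x_\alpha^\delta)$. We will use the implication
$$\langle r-a,r-b\rangle\le0\quad\Longrightarrow\quad\|r\|^2\le\|a\|^2+\|b\|^2, \tag{1}$$
which follows from $\langle r,a+b\rangle\le\frac12\|r\|^2+\frac12\|a+b\|^2$.

The next lemma rests on the familiar monotonicity argument, cf. [12]. What matters here is that its first estimate has no mixed term.

**Lemma 3.1.** (i) *If $A^*q\in\partial\phi(x)$, then $d(\alpha)^2\le\|Ax-y^\delta\|^2+\alpha^2\|q\|^2$ for all $\alpha>0$.*

(ii) *If $\alpha\le\beta$, then $d(\alpha)\ge\alpha\|q_\beta^\delta\|$.*

*Proof.* For $r=\alpha q_\alpha^\delta$, monotonicity of $\partial\phi$ gives $\langle r-\alpha q,\,r-(y^\delta-Ax)\rangle\le0$, and (1) yields (i).

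Monotonicity also gives $\langle q_\alpha^\delta-q_\beta^\delta,\alpha q_\alpha^\delta-\beta q_\beta^\delta\rangle\le0$. By the Cauchy–Schwarz inequality,
$$(\|q_\alpha^\delta\|-\|q_\beta^\delta\|)(\alpha\|q_\alpha^\delta\|-\beta\|q_\beta^\delta\|)\le0 .$$
This excludes $\|q_\alpha^\delta\|<\|q_\beta^\delta\|$ and proves (ii). $\square$

**Assumption 3.2.** *We have $x^\dagger\ne0$, and $A^*q\in\partial\phi(x^\dagger)$ for some $q\in Y$.*

Let $q^\dagger\neq0$ be the source element of least norm. The source elements are exactly the minimizers of $\phi^*(A^*q)-\langle q,y^\dagger\rangle$. The noise-free element $q_\beta^0$ minimizes this functional plus $\frac\beta2\|q\|^2$. The standard convergence of Tikhonov approximations to the minimizer of least norm, cf. [13], gives
$$E(\beta):=\|q_\beta^0-q^\dagger\|\to0\qquad(\beta\to0).$$
By monotonicity, the residual depends nonexpansively on the data. Therefore
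$$\|q_\beta^\delta-q^\dagger\|\le E(\beta)+\delta/\beta. \tag{2}$$

For $w>1$, one coarse solve now determines an admissible parameter.

**Theorem 3.3.** *Let Assumptions 2.1 and 3.2 hold, let $w>1$, and choose $c>0$ with $\kappa^2\tau<c^2<(1+\sigma)\tau-1$. Let $x_k$ be the $k$-th FISTA iterate for $T_\beta^\delta$ with $\beta=k^{-1/2}$, step size $1$ and $x_0=0$. There are $k_0,c_0>0$ such that*
$$\alpha=\frac{c\,\beta\,\delta}{\|Ax_k-y^\delta\|}$$
*is admissible whenever $k\ge k_0$ and $\delta\sqrt k\le c_0$. These constants depend on $A$ and $x^\dagger$ only through bounds for $\|q^\dagger\|^{\pm1}$, $\phi(x^\dagger)$ and $E$.*

*Proof.* Put $P=\|q^\dagger\|$ and $P_k=\|Ax_k-y^\delta\|/\beta$. Fix $0<\varepsilon<1/2$ with
$$c\,\frac{1-\varepsilon}{1+2\varepsilon}\ge\kappa\sqrt\tau,\qquad1+\frac{c^2}{(1-2\varepsilon)^2}\le(1+\sigma)\tau .$$
FISTA satisfies $T_\beta^\delta(x_k)-\min T_\beta^\delta\le2\|x_\beta^\delta\|^2/(k+1)^2$ [14], and the left-hand side is at least $\frac12\|A(x_k-x_\beta^\delta)\|^2$ [1, Lem. 3.1]. Hence $|P_k-\|q_\beta^\delta\||\le2\|x_\beta^\delta\|/\sqrt k$. If $\delta^2\le\beta$, then $\phi(x_\beta^\delta)\le\phi(x^\dagger)+\frac12$, so $\|x_\beta^\delta\|$ is bounded.

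Together with (2), this shows that for large $k_0$ and small $c_0$,
$$\|q_\beta^\delta\|\ge(1-\varepsilon)P,\qquad|P_k-P|\le2\varepsilon P,\qquad\alpha=c\delta/P_k\le\kappa\beta .$$
Lemma 3.1 now gives $d(\alpha/\kappa)\ge(1-\varepsilon)P\alpha/\kappa\ge\sqrt\tau\delta$ and $d(\alpha)^2\le\delta^2+\alpha^2P^2\le(1+\sigma)\tau\delta^2$. $\square$

If $k_0$ is unknown, any sufficiently slowly growing $k(\delta)\to\infty$ succeeds for small $\delta$. To obtain a guarantee as well, we add one step of the Bregman iteration [15].

**Theorem 3.4.** *Let $w>1$ and let $\phi$ also be strongly convex. There is a certifying rule whose cost, for each fixed $A$ and $x^\dagger$ satisfying Assumption 3.2, is $o(\delta^{-1/2})$ uniformly in the noise.*

*Proof.* The functional
$$J_{\gamma,z}(q)=\phi^*(A^*q)-\langle q,y^\delta\rangle+\tfrac\gamma2\|q-z\|^2,\qquad0<\gamma\le1,$$
is $\gamma$-strongly convex. Its gradient has a Lipschitz constant $L\ge1$ depending only on $\phi$.

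We use [16, Thm. 2.1], whose proof holds in any Hilbert space. For a convex function with $L$-Lipschitz gradient and $0<\vartheta\le L$, it provides, after $O(\sqrt{L/\vartheta})$ gradient evaluations, a point whose gradient norm is at most $\vartheta$ times the initial distance $D$ to a minimizer. With $\vartheta=\gamma/2$, one application halves the distance to the minimizer of $J_{\gamma,z}$. So $j$ applications give gradient norm at most $2^{-j}\gamma D$ at cost $O(j\gamma^{-1/2})$.

Fix $0<\varepsilon<1$ with $(1+5\varepsilon)^2<w$. For $\beta=1,\frac12,\frac14,\dots$ and $\gamma=\varepsilon\beta$, perform the following round.

- Starting at $0$, find $q_1$ with $\|\nabla J_{\beta,0}(q_1)\|\le\delta$. Put $P_1=\|q_1\|-\delta/\beta$.
- Starting at $q_1$, find $q_2$ with $\|\nabla J_{\gamma,q_1}(q_2)\|\le\varepsilon\delta$. Put $x=\nabla\phi^*(A^*q_2)$.
- If $P_1\ge\sqrt\tau\delta/\beta$, put $\alpha=\kappa\sqrt\tau\delta/P_1$, and stop if $\|Ax-y^\delta\|^2+\alpha^2\|q_2\|^2\le(1+\sigma)\tau\delta^2$.

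Since $q_\beta^\delta$ minimizes $J_{\beta,0}$, we have $\|q_1-q_\beta^\delta\|\le\delta/\beta$ and $P_1\le\|q_\beta^\delta\|$. By Lemma 3.1, the rule is certifying.

Let $\hat q$ minimize $J_{\gamma,q_1}$. Then $r=\gamma(\hat q-q_1)$ equals $y^\delta-A\nabla\phi^*(A^*\hat q)$. Monotonicity gives $\langle r-\gamma(q^\dagger-q_1),\,r-(y^\delta-y^\dagger)\rangle\le0$, so by (1),
$$\gamma\|\hat q-q_1\|\le\delta+\gamma\|q_1-q^\dagger\|. \tag{3}$$
Lemma 3.1(i) gives $\|q_\beta^\delta\|\le\|q^\dagger\|+\delta/\beta$. With (3), each round therefore costs $O(\beta^{-1/2}\log(2+\beta/\delta))$.

Let $\beta_*$ be the largest dyadic $\beta\le1$ with $\beta E(\beta)\le\delta$. Since $E(\beta)\to0$, we have $\beta_*/\delta\to\infty$ as $\delta\to0$. In the round $\beta_*$, (2) and (3) yield successively
$$\|q_1-q^\dagger\|\le3\delta/\beta_*,\qquad\gamma\|q_2-q_1\|\le(1+4\varepsilon)\delta,\qquad\|Ax-y^\delta\|\le(1+5\varepsilon)\delta .$$
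Thus $P_1$ and $\|q_2\|$ tend to $\|q^\dagger\|$, and $\alpha^2\|q_2\|^2=(\kappa^2\tau+o(1))\delta^2$. For small $\delta$, the rule stops in this round at the latest. Summing over the rounds gives the cost
$$O\big(\beta_*^{-1/2}\log(2+\beta_*/\delta)\big)=o(\delta^{-1/2}).\qquad\square$$

## 4. A Certifying Discrepancy Principle for the Quadratic Penalty

In Sections 4 and 5 we work in the setting of Definition 2.3. We put $m=2\mu+1>2$ and assume that $\delta$ is small. Constants may depend on $\mu,\tau,\sigma,\kappa$.

Let $\nu$ be the spectral measure of $y^\delta$ with respect to $AA^*$. Then
$$d(\alpha)^2=\int f_\alpha\,d\nu,\qquad f_\alpha(\lambda)=\frac{\alpha^2}{(\lambda+\alpha)^2}.$$
With $2k$ evaluations, Golub–Kahan bidiagonalization produces the $k$-point Gauss rule for $\nu$ and the $(k+1)$-point Gauss–Radau rule with a node at $0$. Both are positive measures on $[0,1]$ with the same moments as $\nu$ up to degree $2k-1$. Their integrals of $f_\alpha$, denoted by $L_k(\alpha)$ and $U_k(\alpha)$, satisfy
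$$L_k(\alpha)\le d(\alpha)^2\le U_k(\alpha),$$
see [3–5]. If the process breaks down, $\nu$ is known, and we use it in place of both rules.

**Definition 4.1.** *For $k=1,2,\dots$, solve $L_k(\alpha/\kappa)=\tau\delta^2$. Stop and return $\alpha$ as soon as a solution exists and $U_k(\alpha)\le(1+\sigma)\tau\delta^2$.*

This rule is certifying, and its stopping test is equivalent to
$$U_k(\alpha)-\kappa^2L_k(\alpha/\kappa)\le w\delta^2. \tag{4}$$

On $\mathcal C_\delta$ we have $y^\dagger=(AA^*)^{m/2}\tilde v$ with $\|\tilde v\|\le2$, and $1\le\|q^\dagger\|\le2$. Therefore
$$(1-\delta)^2f_\alpha(1)\le L_k(\alpha)\le d(\alpha)^2\le\delta^2+4\alpha^2 .$$
So the equation in Definition 4.1 is solvable. Its solutions, and also all admissible parameters, satisfy
$$c_1\delta\le\alpha\le c_2\delta \tag{5}$$
with constants $c_1,c_2>0$.

**Lemma 4.2.** *Let $\pi$ have degree less than $k$, only positive zeros $\theta_i$, and $\pi(0)=1$. For every $\alpha>0$,*
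$$U_k(\alpha)-L_k(\alpha)\le\min\Big(1,\ \frac{3\min_i\theta_i^2}{\alpha^2}\Big)\,\|\pi(AA^*)y^\delta\|^2 .$$

*Proof.* Put $\hat\pi=\pi/\pi(-\alpha)$ and $c=-\hat\pi'(-\alpha)=\sum_i(\theta_i+\alpha)^{-1}$. Define
$$P_-=f_\alpha\cdot\big[1-\hat\pi^2(1+2c(\lambda+\alpha))\big],\qquad P_+=P_-+(1+2c\alpha)\hat\pi^2 .$$
The bracket has a double zero at $-\alpha$, so $P_\pm$ are polynomials of degree at most $2k-2$. On $[0,\infty)$ we have $f_\alpha\le1$ and $(\lambda+\alpha)f_\alpha\le\alpha$, hence $P_-\le f_\alpha\le P_+$. Exactness of both rules gives
$$U_k(\alpha)-L_k(\alpha)\le(1+2c\alpha)\int\hat\pi^2\,d\nu\le\prod_i(1+2u_i)(1-u_i)^2\int\pi^2\,d\nu,$$
where $u_i=\alpha/(\theta_i+\alpha)$. Each factor is at most $\min(1,3\theta_i^2/\alpha^2)$. $\square$

In particular, for all $\alpha$ at once, the enclosure is no wider than the squared LSQR residual after $k-1$ steps.

The case $w=1$ requires a finer estimate. Fix an even integer $M\ge m$. With $\pi$ and $t=t_N$ from Lemma 2.4, put $Q=\pi^M$ and $s=\lambda/t$. Then $Q\ge0$ everywhere, and
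$$Q\le\min(1,s^{-M}),\qquad1-Q\le2Ms\qquad\text{on }\Sigma. \tag{6}$$

**Proposition 4.3.** *There is $h_0>0$ such that, on $\mathcal C_\delta$, the conditions $k\ge3MN+2$, $\alpha\le c_2\delta$ and $h:=\alpha/t_N\le h_0$ imply*
$$U_k(\alpha)-\kappa^2L_k(\alpha/\kappa)\le\Big(1-\frac{h^{2/3}}{64}\Big)\delta^2+40\,t_N^m .$$

*Proof.* Let $u=h^{1/3}/4$ and define the polynomials
$$R=\frac{(1-Q)^2}{\lambda}+\frac{Q^2}{t},\qquad\rho=1-\lambda R=2Q-(1+s)Q^2,\qquad Z=\frac u\alpha Q,\qquad S=R+Z .$$
Then $S\ge0$ on $[0,\infty)$. By (6),
$$0\le\rho\le\min\Big(2Q,\frac1{1+s}\Big),\qquad0\le R\le\min\Big(\frac{2M+1}t,\frac1\lambda\Big)\qquad\text{on }\Sigma. \tag{7}$$

For $\lambda\ge0$, the number $\frac{\alpha}{\lambda+\alpha}=\frac{\alpha\cdot\rho+\lambda\cdot\alpha R}{\lambda+\alpha}$ is a convex combination of $\rho$ and $\alpha R$. Hence $f_\alpha\le\rho^2+\alpha^2R^2$. The inequality of arithmetic and geometric means gives
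$$\kappa^2f_{\alpha/\kappa}=\frac{\alpha^2}{(\lambda+\alpha/\kappa)^2}\ge\alpha^2\big(3S^2-2(\lambda+\alpha/\kappa)S^3\big).$$
Both polynomial bounds have degree at most $2k-1$. The quantity to be estimated is therefore at most $\int H\,d\nu$, where
$$H=\rho^2+\alpha^2\big(R^2-3S^2+2\lambda S^3\big)+2\alpha^3S^3/\kappa .$$

Using $\lambda R=1-\rho$, we find
$$R^2-3S^2+2\lambda S^3=-2\rho R^2-6\rho RZ-3Z^2+6\lambda RZ^2+2\lambda Z^3 .$$
On $\Sigma$ the first two terms are nonpositive. With (7), $S^3\le4(R^3+Z^3)$ and $2u^3/h=1/32$, we obtain there
$$H\le\rho^2-\Big(3-\frac{8u}\kappa\Big)u^2Q^2+\Big(6(2M+1)u^2+\frac1{32}\Big)sQ^2+\frac8\kappa\alpha^3R^3 .$$
For small $h_0$, the first parenthesis is at least $2$ and the second is at most $1/8$. Since $\rho\le2Q$,
$$H\le\Big(1-\frac{u^2}2\Big)G+\frac8\kappa\alpha^3R^3,\qquad G=\rho^2+\frac{sQ^2}4. \tag{8}$$

By (6) and (7), we have $G\le(1+s)^{-2}+s/4\le1-s/2$ for $s\le1$, and $G\le\min(\frac12,5s^{1-2M})$ for $s\ge1$. Thus $\lambda^mG/(1-G)\le10t^m$ on $\Sigma\setminus\{0\}$. We now apply
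$$G(a+b)^2\le a^2+\frac G{1-G}\,b^2$$
in a spectral representation of $AA^*$. Here $a$ represents the noise and $b=\lambda^{m/2}\tilde v$ the exact data; at $\lambda=0$ the term with $b$ is absent. This yields
$$\int G\,d\nu\le\delta^2+40t^m .$$

Finally, (7) and $m\ge2$ give
$$\alpha^3\int R^3\,d\nu\le\alpha^3\Big(2\delta^2\sup_\Sigma R^3+8\sup_\Sigma\lambda^mR^3\Big)\le C(h^3\delta^2+h\alpha^2)\le Ch\delta^2 .$$
We insert both estimates into (8). Since $u^2/2=h^{2/3}/32$, the term of order $h\delta^2$ is absorbed when $h_0$ is small. $\square$

Define the scale
$$t_*(\delta)=\begin{cases}\delta^{2/m}=\delta^{2/(2\mu+1)},&w>1,\\ \delta^{8/(3m+2)}=\delta^{8/(6\mu+5)},&w=1,\\ \delta,&w<1.\end{cases} \tag{9}$$

**Corollary 4.4.** *On $\mathcal C_\delta$, the rule of Definition 4.1 has cost $O(n(t_*(\delta)))$.*

*Proof.* We first prove the bound $O(n(\delta))$ for every $w$. Let $N=n(c\delta)$ with $0<c\le1$, and put $\pi_1=Q\cdot(1-s)$. By (6),
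$$\|\pi_1(AA^*)y^\delta\|\le\delta+2t^{m/2}\le3\delta .$$
Since $\pi_1(t)=0$, Lemma 4.2 and (5) give, for $k=MN+2$,
$$U_k(\alpha)\le U_k(\alpha/\kappa)\le\tau\delta^2+27(c/c_1)^2\delta^2 .$$
For small $c$, the rule stops.

Now let $w\ge1$ and $N=n(ct_*)$, so that $t=t_N\le ct_*$. If $t<c_2\delta/h_0$, then $N\ge n(c_2\delta/h_0)$, and the bound just proved suffices. Otherwise Proposition 4.3 applies with $k=3MN+2$. For small $c$ we have
$$40t^m\le(w-1)\delta^2\quad\text{if }w>1,\qquad40t^m\le\frac1{64}\Big(\frac{c_1\delta}t\Big)^{2/3}\delta^2\quad\text{if }w=1 .$$
In both cases (4) follows. $\square$

**Remark 4.5.** The rule also supplies a reconstruction without further evaluations. The minimizer $x$ of $T_\alpha^\delta$ over the computed Krylov space satisfies $\|Ax-y^\delta\|^2=U_k(\alpha)$ [4]. It is a conjugate gradient iterate started at zero, so $\|x\|\le\|x_\alpha^\delta\|$. On $\mathcal C_\delta$ this gives
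$$\|x-x^\dagger\|^2=\|x\|^2-\|x^\dagger\|^2-2\langle q^\dagger,Ax-y^\dagger\rangle\le\delta^2/\alpha+C\delta=O(\delta),$$
which is the rate of the exact discrepancy principle.

## 5. Optimal Complexity Rates

The lower bounds use spectral measures with equal moments. The following construction is a form of Nemirovsky's resisting oracle [6].

**Lemma 5.1.** *Let finitely many nonzero, finitely supported positive measures $\nu_j$ on $[0,1]$ have the same moments of degrees $0,\dots,N$. For every rule and every $\delta$, there are a vector $y$ and finite-rank operators $A_j$ such that:*

- *$y$ has spectral measure $\nu_j$ with respect to $A_jA_j^*$, and $\operatorname{spec}(A_jA_j^*)=\operatorname{supp}\nu_j\cup\{0\}$;*
- *on input $(y,\delta)$, the first $N$ evaluations give the same results for all $j$.*

*Proof.* Symmetrize $\nu_j$ under $\lambda\mapsto\pm\sqrt\lambda$. The resulting measure has a finite Jacobi matrix with zero diagonal and off-diagonal entries $b_1,b_2,\dots$, which we extend by zeros. The entries $b_1,\dots,b_N$ are determined by its moments up to degree $2N$, so they do not depend on $j$.

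Fix $y$ with $\|y\|^2=\nu_j([0,1])$. Suppose that orthonormal vectors $z_0=y/\|y\|,z_2,\ldots\in Y$ and $z_1,z_3,\ldots\in X$ are given. On $Y\oplus X$ define
$$\mathcal A z_l=b_lz_{l-1}+b_{l+1}z_{l+1}\qquad(b_0=0),$$
and let $\mathcal A=0$ on the orthogonal complement. Then $\mathcal A=\left(\begin{smallmatrix}0&A_j\\A_j^*&0\end{smallmatrix}\right)$, and $A_j$ has the required spectral properties.

We choose the $z_l$ while the rule runs. After its $l$-th query $g_l$, choose $z_l$ orthogonal to $g_1,\dots,g_l$ and to $z_0,\dots,z_{l-1}$. After the $N$-th query, or when the rule stops, choose the remaining vectors orthogonal to all queries made. The $l$-th answer is then $\sum_{i<l}\langle g_l,z_i\rangle\mathcal Az_i$. It involves only $b_1,\dots,b_l$ and $z_0,\dots,z_l$. $\square$

We record three observations about a pair $(A,y^\delta)$ constructed in this way from a measure $\nu$.

**(a)** If $\nu(\{0\})\le\delta^2$, it defines a problem. Indeed, take for $y^\dagger$ the projection of $y^\delta$ onto the range of $A$.

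**(b)** Suppose that $\operatorname{supp}\nu\subset\Sigma$ and $\nu=\nu'+\nu''$ with positive measures satisfying
$$\nu'([0,1])\ge1,\qquad\int\lambda^{-m}d\nu'\le4,\qquad\nu''([0,1])\le\delta^2 .$$
Then it defines a problem in $\mathcal C_\delta$. To see this, put $g=d\nu'/d\nu$ and $y^\dagger=\sqrt g(AA^*)y^\delta$, and use $(1-\sqrt g)^2\le1-g$.

**(c)** If one $\alpha$ is admissible for two measures $\nu_+$ and $\nu_-$, then $\kappa^2f_{\alpha/\kappa}\le f_\alpha$ implies
$$\int f_\alpha\,d(\nu_+-\nu_-)\le w\delta^2. \tag{10}$$

We can now prove the main result.

**Theorem 5.2.** *In the setting of Definition 2.3, as $\delta\to0$,*
$$N_{\rm cert}(\delta)\asymp\begin{cases}n(\delta^{2/(2\mu+1)}),&w>1,\\ n(\delta^{8/(6\mu+5)}),&w=1,\\ n(\delta),&w<1.\end{cases}$$
*These orders are attained by the rule of Definition 4.1, which uses neither $\mu$ nor $\Sigma$.*

*If $w>1$, then $N_{\rm choice}(\delta)=O(1)$. If $w<1$ and there is $C_\Sigma$ such that $\Sigma$ meets $[t/C_\Sigma,t]$ for all $0<t\le1$, then $N_{\rm choice}(\delta)\asymp n(\delta)$, with constants depending also on $C_\Sigma$.*

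*Proof.* The upper bounds for $N_{\rm cert}$ are Corollary 4.4. For $w>1$, Theorem 3.3 applies uniformly on $\mathcal C_\delta$, because there $1\le\|q^\dagger\|\le2$, $\phi(x^\dagger)\le2$ and $E(\beta)\le2\beta^{\min(1,\mu-1/2)}$.

For the lower bounds, consider a certifying rule of cost at most $N$ on $\mathcal C_\delta$, and put $t=t_N$. We show that $t\ge Kt_*(\delta)$ is impossible for a large constant $K$ and small $\delta$. This gives $N\ge n(Kt_*(\delta))$, as required.

Take $\lambda_i$ and $l_i$ from Lemma 2.4, and put $\omega_i=|l_i(0)|$ and $h=\alpha/t$. Since $\lambda_i\ge t$,
$$\sum_i\omega_i\lambda_i^{-m}\le t^{-m},\qquad\sum_i\omega_if_\alpha(\lambda_i)\le h^2. \tag{11}$$
Write $[\lambda]$ for the unit mass at $\lambda$. For $0<\theta<t$ define
$$\mathfrak a_\theta=[\theta]-\sum_il_i(\theta)[\lambda_i],\qquad\mathfrak b_\theta=[\theta]-\gamma_*[0]-\sum_i\gamma_i[\lambda_i],$$
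where $\gamma_i=\theta l_i(\theta)/\lambda_i$ and $\gamma_*=\prod_i(1-\theta/\lambda_i)$. These are the errors of Lagrange interpolation without and with the node $0$, so both annihilate polynomials of degree at most $N$.

As $\theta$ lies to the left of all $\lambda_i$, we have $|l_i(\theta)|\le\omega_i$. With $\gamma_*+\sum_i\gamma_i=1$, this gives
$$|\gamma_i|\le\frac\theta t\,\omega_i,\qquad\sum_i|\gamma_i|\le\frac\theta t,\qquad1-\frac\theta t\le\gamma_*\le1. \tag{12}$$

*The case $w\ge1$.* For $0<\eta\le\min(\xi,\frac12)$ and small $\varepsilon>0$, put
$$\nu=[1]+\delta^2[0]+\xi\delta^2\sum_i\omega_i[\lambda_i],\qquad\nu_+=\nu+\xi\delta^2\mathfrak a_\varepsilon,\qquad\nu_-=\nu+\delta^2\mathfrak b_{\eta t}.$$
These measures are positive and have equal moments up to degree $N$. All three satisfy (a). By (11) and (b) with $\nu''=\delta^2[0]$, the measure $\nu$ defines a problem in $\mathcal C_\delta$ provided that
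$$\xi\delta^2\le3t^m. \tag{13}$$
In that case, Lemma 5.1 makes the rule return the same $\alpha$ for all three problems. Since the rule is certifying, this $\alpha$ satisfies (5) and (10).

We choose $\varepsilon$ in advance so small that $f_\alpha(\varepsilon)\ge1-h^2$ for all $\alpha\ge c_1\delta$. Then (11) and (12) give
$$\begin{aligned}\delta^{-2}\!\int f_\alpha\,d(\nu_+-\nu_-)&\ge\xi(1-2h^2)+(1-\eta)-\eta h^2-\frac{h^2}{\eta^2}\\&\ge1+\xi-\eta-3\xi h^2-\frac{h^2}{\eta^2}.\end{aligned} \tag{14}$$

If $w>1$, take $\eta=\frac12$, $\xi=w$ and $K=w$. Then (13) holds, and $h\le c_2\delta^{1-2/m}\to0$. The right-hand side of (14) is $w+\frac12-o(1)$, which contradicts (10).

If $w=1$, take $\eta=(\delta/t_*)^{2/3}$, $\xi=2\eta$ and $K=\max(1,2c_2)$. Here $\eta\to0$ because $m>2$. We have $\eta\delta^2=t_*^m$, so (13) holds, and $h^2\le\eta^3/4$. The right-hand side of (14) is at least $1+\frac34\eta-\frac32\eta^4>1$, again a contradiction.

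*The case $w<1$.* Fix $0<\eta\le\frac12$ with $w':=(1-\eta)/(1+\eta)>w$, and let $0<\theta\le\eta t$. Let $\chi_+$ and $\chi_-$ be the positive and negative parts of $-\delta^2\mathfrak b_\theta/(1+\eta)$. They have equal moments up to degree $N$, and by (12),
$$\chi_\pm([0,1])\le\delta^2,\qquad\chi_+(\{0\})\ge w'\delta^2,\qquad\operatorname{supp}\chi_-\subset[\theta,1]. \tag{15}$$
Put $\nu_\pm=[1]+\chi_\pm$. Then $\nu_+$ satisfies (b) and $\nu_-$ satisfies (a). The common output $\alpha$ given by Lemma 5.1 thus satisfies (5) and (10). On the other hand,
$$\int f_\alpha\,d(\nu_+-\nu_-)\ge\big(w'-\alpha^2/\theta^2\big)\delta^2 .$$
For $\theta=\eta t$ and $t\ge K\delta$ with large $K$, this contradicts (10).

Under the additional hypothesis on $\Sigma$, choose instead $\theta\in\Sigma\cap[\eta t/C_\Sigma,\eta t]$. Then both problems belong to $\mathcal C_\delta$, so the same argument bounds $N_{\rm choice}$. $\square$

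**Remark 5.3** (Saturation). The accuracy of the exact discrepancy principle is known to saturate at $\mu=1/2$ [7]. By Theorem 5.2, the order of its cost also ceases to depend on $\mu$ if $w<1$. For the spectra of the next section, it keeps improving with $\mu$ if $w\ge1$.

## 6. Examples

**Example 6.1** (Unrestricted spectrum). Let $\Sigma=[0,1]$. Markov's inequality gives $t_N\ge\frac12(N+1)^{-2}$. With the Chebyshev polynomial $T_{N+1}$, the choice
$$\lambda\pi(\lambda)=\frac{1-T_{N+1}(1-2\lambda)}{2(N+1)^2}$$
gives $t_N\le(N+1)^{-2}$. Hence $n(t)\asymp t^{-1/2}$, and Theorem 5.2 yields the following orders.

| | $w>1$ | $w=1$ | $w<1$ |
|---|---|---|---|
| $N_{\rm cert}$ | $\delta^{-1/(2\mu+1)}$ | $\delta^{-4/(6\mu+5)}$ | $\delta^{-1/2}$ |
| $N_{\rm choice}$ | bounded | not determined | $\delta^{-1/2}$ |

**Example 6.2** (Singular values $j^{-a}$). Let $\Sigma=\{0\}\cup\{j^{-2a}:j\ge1\}$ with $a>0$. Then $t_N\asymp N^{-2a-2}$, so all exponents in the table are divided by $a+1$.

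For the upper bound, place $N$ zeros at the $N$ largest points of $\Sigma$ and multiply by the polynomial of Example 6.1 rescaled to $[0,N^{-2a}]$. This gives $t_{2N}\le N^{-2a-2}$.

For the lower bound, let $P=\lambda\pi$ be extremal, and put $D=2N+2$ and $J=\lceil18aD\rceil$. On $[-1,1]$ consider
$$g_0(z)=P(J^{-2a}z^2),\qquad g(z)=g_0(z)(1-z^2)^D .$$
Chebyshev's growth inequality gives $\|g_0\|_\infty\le4^D\max_{|z|\le1/2}|g_0(z)|$. Hence $|g|$ attains its maximum at some $z_*\ge0$ with $1-z_*^2\ge1/8$. By Bernstein's inequality, $|g'|\le9D\|g\|_\infty$ on $[0,z_*]$.

We have $|g|\le t_N$ at the points $(J/j)^a$, $j\ge J$, whose spacing is at most $a/J$. Therefore $\|g\|_\infty\le2t_N$. Markov's inequality in the variable $z^2$ now gives $J^{-2a}\le9D^2t_N$, as claimed.

Finally, the threshold also occurs for the $\ell_p$-penalties considered in [1], provided that $p>1$.

**Proposition 6.3.** *Let $\phi=\frac1p\|\cdot\|_p^p$ with $1<p\le2$. Consider the problems with $A=1\oplus B$, $\|B\|\le1$, and $x^\dagger=e_1$, the first unit vector. If $w>1$, the rule of Theorem 3.3 is correct on all of them for small $\delta$, at bounded cost. If $w<1$, there is $c>0$ such that, for small $\delta$, every rule which is correct on all of them has worst-case cost at least $c\,\delta^{-2(p-1)/(p+2)}$.*

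*Proof.* The quantities $q^\dagger=e_1$, $\phi(x^\dagger)$ and $E$ do not depend on $B$, which gives the first statement.

Let $w<1$, and let $N$ bound the cost. Take $\chi_\pm$ from (15) for $\Sigma=[0,1]$ and $\theta=\eta t_N\ge\frac\eta2(N+1)^{-2}$. An evaluation of $A$ or $A^*$ amounts to one of $B$ or $B^*$. Lemma 5.1, applied to the second block, thus gives $B_\pm$ and $y'$ such that the rule returns the same $\alpha$ for both operators on $y^\delta=(1,y')$.

In that construction, we may choose the vectors $z_l\in X$ with $\|z_l-e_{i_l}\|_1\le2^{-l}$ for distinct indices $i_l$. Indeed, each choice imposes orthogonality to finitely many linearly independent vectors $g_j$. Take finitely supported $u_j$ biorthogonal to them. Then $e_i-\sum_j\langle e_i,g_j\rangle u_j$ meets the conditions. Its $\ell_1$-distance from $e_i$ tends to zero as $i\to\infty$, also after normalization.

By (15), $y'=B_-x'$ for some $x'$ with $\|x'\|\le\delta/\sqrt\theta$ in the span of at most $N+2$ of these vectors. Consequently,
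$$\|x'\|_p\le2(N+2)^{1/p-1/2}\|x'\|\le C(N+1)^{1/p+1/2}\delta .$$

The Tikhonov functional splits into two blocks. The residual $r(\alpha)$ of the first block solves $r=\alpha(1-r)^{p-1}$, so $\alpha/(1+\alpha)\le r(\alpha)\le\alpha$. For $B_+$, the squared residual of the second block is at least $w'\delta^2$. For $B_-$, comparison with $x'$ bounds it by $2\alpha\phi(x')$. Admissibility for both operators therefore implies
$$\frac{\alpha^2}{(1+\alpha)^2}+w'\delta^2\le(1+\sigma)\tau\delta^2,\qquad\kappa^2\tau\delta^2\le\alpha^2+C\alpha(N+1)^{1+p/2}\delta^p .$$
The first inequality gives $\alpha=O(\delta)$. Combining the two, we obtain
$$(w'-w)\delta^2\le C\delta^3+C(N+1)^{1+p/2}\delta^{p+1},$$
and the claim follows. $\square$

## 7. Conclusions

The tolerances of the discrepancy principle can determine the order of its computational cost, and the dividing line is $(1+\sigma-\kappa^2)\tau=1$. For the quadratic penalty and $\mu>1/2$, we obtained the exact deterministic cost of a guaranteed choice on both sides of this line and on the line itself. Above it, the guarantee costs no more, in order, than the classical bound for conjugate gradients. Below it, additional smoothness does not help.

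The experiments in [1] use $\kappa=0.9$, $\tau=1.1$ and $\sigma=0.25$, so $w=0.484$. Taking $\sigma=0.75$ would cross the threshold and change only the constants in the error estimates of [1]. Those experiments use the $\ell_1$-penalty, however, which is covered by Theorem 3.3 but not by our lower bounds. We have also not determined sharp orders for non-quadratic penalties, for randomized rules, or for the choice without guarantee at $w=1$.

## References

[1] Bredies K and Zhariy M 2012 A discrepancy-based parameter adaptation and stopping rule for minimization algorithms aiming at Tikhonov-type regularization *SFB-Report* 2012-015 (Graz)

[2] Frommer A and Maass P 1999 Fast CG-based methods for Tikhonov–Phillips regularization *SIAM J. Sci. Comput.* **20** 1831–1850

[3] Golub G H and von Matt U 1997 Tikhonov regularization for large scale problems *Workshop on Scientific Computing* (Springer) 3–26

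[4] Calvetti D and Reichel L 2003 Tikhonov regularization of large linear problems *BIT* **43** 263–283

[5] Gazzola S and Sabaté Landman M 2019 Adaptive regularization parameter choice rules for large-scale problems arXiv:1907.05666

[6] Nemirovsky A S 1992 Information-based complexity of linear operator equations *J. Complexity* **8** 153–175

[7] Engl H W, Hanke M and Neubauer A 1996 *Regularization of Inverse Problems* (Dordrecht: Kluwer)

[8] Aubin-Frankowski P-C and De Castro Y 2026 Fenchel–Young duality gaps: certified early stopping for regularized inverse problems arXiv:2609.17629

[9] Mirciu D-E, Benning M and Resmerita E 2026 Primal-dual methods and acceleration for Morozov and equality constrained regularization arXiv:2608.27106

[10] Adcock B, Colbrook M J and Neyra-Nesterenko M 2023 Restarts subject to approximate sharpness: a parameter-free and optimal scheme for first-order methods arXiv:2301.02268

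[11] Rivlin T J 1990 *Chebyshev Polynomials* 2nd edn (New York: Wiley)

[12] Burger M and Osher S 2004 Convergence rates of convex variational regularization *Inverse Problems* **20** 1411–1421

[13] Duval V and Peyré G 2015 Exact support recovery for sparse spikes deconvolution *Found. Comput. Math.* **15** 1315–1355

[14] Beck A and Teboulle M 2009 A fast iterative shrinkage-thresholding algorithm for linear inverse problems *SIAM J. Imaging Sci.* **2** 183–202

[15] Osher S, Burger M, Goldfarb D, Xu J and Yin W 2005 An iterative regularization method for total variation-based image restoration *Multiscale Model. Simul.* **4** 460–489

[16] Lan G, Ouyang Y and Zhang Z 2023 Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization arXiv:2310.12139
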